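# On the Convergence to Periodic Solutions in Analytic Cascades of Scalar, Tridiagonal and Contractive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Massera, every bounded solution of a scalar $T$-periodic differential equation converges to a $T$-periodic solution. We prove the same conclusion for cascades of any length, provided that the right-hand side is analytic in the state and each stage is scalar, tridiagonal with strictly sign-symmetric couplings, or contractive on average. The periodic solutions need not be isolated, and no sign or size condition is imposed on the couplings between stages. The conclusion fails for $C^\infty$ cascades of two scalar stages. As a consequence, we determine exactly which off-diagonal sign patterns of the Jacobian force this convergence in analytic systems. Applications are given to bounded solutions of three further classes of analytic systems: cascades driven by a planar oscillator, hierarchical extremum-seeking schemes, and triangular reaction-diffusion systems on an interval with Dirichlet conditions.

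## 1. Introduction

A periodically forced system is said to entrain when its bounded solutions converge to solutions with the period of the forcing. Entrainment is known for scalar equations [14], for tridiagonal competitive or cooperative systems [13, 19, 20], for contractive systems [16], and for scalar parabolic equations on an interval [4]. Control systems and biological networks are often built by connecting such components in series, and one would like to know whether entrainment survives.

Karafyllis and Krstic [12] recently gave a proof of the scalar theorem and a criterion based on contraction on average. By applying the scalar theorem repeatedly, they showed that the omega limit set of a bounded solution of a time-invariant cascade, with a planar first stage and scalar later stages, *contains* a periodic orbit. They point out that their argument does not identify the limit set with that orbit.

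The difficulty is the following. Once the upstream stages converge, the next stage is only asymptotically periodic. Its solution approaches a *set* of periodic solutions (see [5, 15]), along which it may drift forever. The convergence results known to us exclude this drift by assuming isolated limit states [11], contraction [16], or summable upstream transients [7]. Even polynomial cascades can have continua of periodic solutions and transients as slow as $1/\ln\ln t$.

We obtain three main results:

1) Theorem 1 shows that analytic cascades of scalar, strictly sign-symmetric tridiagonal, and on-average contractive stages entrain.
2) Theorem 2 characterizes the signed interaction graphs that force entrainment of analytic systems.
3) Theorem 3 is the underlying result for analytic triangular maps on Banach spaces. It requires the limit set of each stage to embed in a line and to consist of fixed points with at most one neutral direction.

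Convergence is not inherited from one stage to the next, so we propagate a stronger property: approximability, to every order in $1/k$, by sequences that cannot oscillate across any globally subanalytic set.

The comparison argument behind this class of sequences (Lemma 1) is a discrete form of a classical argument for Hardy fields and Pfaffian functions. It is close to Boshernitzan's work on ordered difference fields [2]. O-minimality was applied to orbits of analytic maps by Scanlon [17]. For *time-invariant* analytic cascades with *scalar* stages, convergence can already be deduced from Speissegger's theorem [21]. The use of a single neutral direction to prove convergence of an undriven system is due to Hale and Raugel [9] and Brunovský and Poláčik [3]. The main new steps here are Lemma 2 and Proposition 1.

Section 2 states the main results. Section 3 treats time-invariant systems, and Section 4 treats extremum seeking and parabolic systems. Section 5 contains the proofs, and Section 6 lists questions that remain open.

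**Notation.**

* "Analytic" means real analytic. A map $f:\mathbb R\times\mathbb R^n\to\mathbb R^n$ is *analytic in $x$* if it has a continuous extension to $\mathbb R\times U$ that is holomorphic in $x$, where $U$ is a complex neighborhood of $\mathbb R^n$. Solutions of $\dot x=f(t,x)$ then depend analytically on their initial values.
* A *bounded solution* is defined and bounded on some interval $[t_0,+\infty)$. It *converges to* $x^*$ if $|x(t)-x^*(t)|\to0$ as $t\to+\infty$.
* $\mu$ denotes the logarithmic norm associated with a vector norm. A bounded operator is *hyperbolic* if its spectrum does not meet the unit circle.
* Statements about sequences concern large $k$ only. We write $\Delta a_k=a_{k+1}-a_k$. The *limit set* of a sequence is its set of accumulation points.

## 2. Main Results

Consider the system

$$\dot x=f(t,x),\qquad x\in\mathbb R^n,\qquad f(t+T,x)=f(t,x). \tag{2.1}$$

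It is a *cascade* if $x=(x_1,\dots,x_m)$, with $x_i\in\mathbb R^{n_i}$, and

$$\dot x_i=f_i(t,x_1,\dots,x_i),\qquad i=1,\dots,m. \tag{2.2}$$

We allow three types of stage. The conditions are required for all $(t,x)$.

**(S)** $n_i=1$.

**(J)** The matrix $(a_{jl})=\partial f_i/\partial x_i$ is tridiagonal, and $a_{j,j+1}a_{j+1,j}>0$ for $1\le j<n_i$.

**(C)** For some norm, $\mu(\partial f_i/\partial x_i)\le\kappa(t)$, where $\kappa$ is continuous and $T$-periodic with $\int_0^T\kappa(t)dt<0$.

Types (S) and (C) correspond to the two main results of [12], and type (J) is the class of [19, 20].

**Theorem 1:** *Suppose that the $T$-periodic cascade (2.2) is analytic in $x$ and that each stage is of type (S), (J) or (C). Then every bounded solution converges to a $T$-periodic solution. Moreover,*

$$\lim_{t\to+\infty}t\,|x(t+T)-x(t)|=0,\qquad \int_{t_0}^{+\infty}|x(t+T)-x(t)|\,dt<+\infty. \tag{2.3}$$

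In particular, Massera's convergence theorem holds for analytic triangular systems in every dimension.

**Example 1:** Analyticity cannot be replaced by smoothness. Let $\chi(s)=\exp(-1/s^2)$ and consider

$$\dot x_1=-x_1^2\chi(x_1),\qquad \dot x_2=\chi(x_1)\cos(1/x_1),$$

with both right-hand sides equal to zero at $x_1=0$. This system is $C^\infty$. It has a bounded solution with $x_1\downarrow0$ and $x_2=\sin(1/x_1)$, whose limit set is a segment of equilibria. ◁

**Example 2:** The polynomial cascade $\dot x_1=-x_1^2$, $\dot x_i=-x_1\cdots x_{i-1}x_i^2$ has the solution $(1/t,\,1/\ln t,\,1/\ln\ln t,\dots)$. Thus convergence can be as slow as any iterated logarithm, and the factor $t$ in (2.3) cannot be replaced by a higher power. ◁

Next, let $x_j,f_j$ denote scalar components. A *sign pattern* $\Sigma$ assigns one of the symbols $0,+,-,*$ to each pair $i\ne j$. System (2.1) *has pattern* $\Sigma$ if $\partial f_i/\partial x_j$ is, respectively, everywhere zero, everywhere positive, everywhere negative, or unrestricted. The diagonal entries are always unrestricted. The graph of $\Sigma$ has an edge $j\to i$ whenever $\Sigma_{ij}\ne0$.

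**Theorem 2:** *For a sign pattern $\Sigma$ and $T>0$, the following are equivalent:*

*(a) Every bounded solution of every system (2.1) that is analytic in $x$ and has pattern $\Sigma$ converges to a $T$-periodic solution.*

*(b) Every strongly connected component of the graph is either a single vertex or a path in which neighbors are joined in both directions, by two $+$ edges or by two $-$ edges.*

*If (b) fails, some linear system with pattern $\Sigma$ and analytic $T$-periodic coefficients has a bounded solution that converges to no solution whose period is a multiple of $T$.*

The necessity of (b) is elementary. It is related to Schwarz's characterization of totally positive systems [18] and to Takáč's subharmonic solutions [22]. Sufficiency is the substantial part, and by Example 1 it is false for $C^\infty$ systems.

Both theorems rest on a result for maps. Let $Y_1,\dots,Y_m$ be real Banach spaces, and consider a sequence $y_k=(y^1_k,\dots,y^m_k)$ with

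$$y^i_{k+1}=G_i(y^1_k,\dots,y^i_k)\in Y_i. \tag{2.4}$$

Call stage $i$ *admissible* if the following holds. Whenever $(y^1_k,\dots,y^{i-1}_k)$ converges to a point $x^*$ (an empty condition for $i=1$), the map $P=G_i(x^*,\cdot)$ and the limit set $\Omega$ of $y^i_k$ satisfy:

**(H1)** Every point of $\Omega$ is a fixed point of $P$.

**(H2)** For $e\in\Omega$, the operator $DP(e)$ is either hyperbolic or the direct sum of a hyperbolic operator and the identity on a line.

**(H3)** $\Omega$ is homeomorphic to a subset of $\mathbb R$.

**Theorem 3:** *Let $y_k$ be a precompact solution of (2.4). Suppose that each $G_i$ is analytic near the closure of the sequence $(y^1_k,\dots,y^i_k)$ and that every stage is admissible. Then $y_k$ converges, $\sum_k|\Delta y_k|<+\infty$, and $\Delta y_k=o(1/k)$.*

## 3. Applications to Time-Invariant Systems

In this section, type (C) is understood with a constant $\kappa<0$.

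**Corollary 1:** *Every bounded solution of a time-invariant analytic cascade with stages of type (S), (J) or (C) converges to an equilibrium.*

We now let an arbitrary analytic planar system drive the cascade:

$$\dot z=f_0(z),\quad z\in\mathbb R^2,\qquad \dot x_i=f_i(z,x_1,\dots,x_i),\quad i=1,\dots,m. \tag{3.1}$$

**Theorem 4:** *Suppose that (3.1) is analytic and that the stages $i=1,\dots,m$ are of type (S), (J) or (C). Let the solution starting at $(z_0,x_0)$ be bounded.*

*(i) If $\omega(z_0)$ is a non-constant periodic orbit of period $T$, then $\omega(z_0,x_0)$ is a single periodic orbit of period $T$.*

*(ii) If $\omega(z_0)$ is an equilibrium at which $Df_0$ is not nilpotent, then the solution converges to an equilibrium.*

By the Poincaré–Bendixson theorem, (i) applies whenever $\omega(z_0)$ contains no equilibrium. In that case, for analytic systems, the periodic orbit found in Corollary 2 of [12] is the entire limit set.

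**Example 3:** Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$\dot z=(-1+\mathrm i)|z|^2z,\qquad \dot x=\operatorname{Re}(z^2).$$

The first stage is globally asymptotically stable. However, $z=(2t)^{-1/2}t^{\mathrm i/2}$, $x=\frac12\sin(\ln t)$ is a bounded solution on $[1,+\infty)$ that does not converge. So the restriction in (ii) cannot be dropped, and (H2) cannot allow two neutral directions. ◁

## 4. Applications to Extremum-Seeking and Parabolic Systems

Consider $m$ extremum-seeking agents, where the cost of each agent depends on its own action and on those of its predecessors:

$$\dot x_i=-\varepsilon_i\sin(\omega_it)\,h_i\big(x_1+a_1\sin(\omega_1t),\dots,x_i+a_i\sin(\omega_it)\big). \tag{4.1}$$

The case $m=1$ is the scheme studied in [12]. Theorem 1 immediately gives the following.

**Corollary 2:** *Let the $h_i$ be analytic and the $\omega_i$ positive integers. For all real $\varepsilon_i,a_i$, every bounded solution of (4.1) converges to a $2\pi$-periodic solution.*

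No convexity or separation of time scales is needed. The corollary does not assert that solutions are bounded or that the limit is near an optimizer.

Theorem 3 also covers the reaction-diffusion system

$$\partial_tw_i=d_i\,\partial_s^2w_i+f_i(t,s,w_1,\dots,w_i),\qquad w_i(t,0)=w_i(t,1)=0, \tag{4.2}$$

where $s\in(0,1)$, $d_i>0$ and $i=1,\dots,m$.

**Theorem 5:** *Let each $f_i$ be analytic on $\mathbb R^{i+2}$ and $T$-periodic in $t$. Then every solution of (4.2) in $H^1_0(0,1)^m$ that is bounded in the supremum norm converges in $H^1_0(0,1)^m$ to a $T$-periodic solution. If the $f_i$ do not depend on $t$, the limit is an equilibrium.*

For $m=1$ this is known without analyticity [4]. For $m=2$, the results of [5] give approach to a set of periodic solutions. A third stage requires convergence of the second to a single one.

## 5. Proofs

We first introduce the property that will be propagated along the cascade.

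A set or map is called *definable* if it is globally subanalytic. We need two facts (see [8]):

**(D1)** Semialgebraic sets are definable, as are restrictions to compact boxes of functions analytic near those boxes. Any set described by a first-order formula involving definable sets is definable.

**(D2)** If $S\subseteq\mathbb R^d\times\mathbb R$ is definable, then the number of boundary points of the fiber $\{s:(a,s)\in S\}$ is finite and bounded independently of $a$.

A *triangular orbit* is a sequence $w_k\in\mathbb R^d$ with $w^j_{k+1}=g_j(w^1_k,\dots,w^j_k)$, where each $g_j:\mathbb R^j\to\mathbb R$ is definable and $g_j(w^1_k,\dots,w^{j-1}_k,\cdot)$ is non-decreasing. A sequence is *tame* if it is the image of a triangular orbit under a definable map.

**Lemma 1:** *Let $a_k$ be tame.*

*(a) The sequence $k$ is tame. Tuples, definable images and forward shifts of tame sequences are tame. If $g$ is definable, $g(a_k,\cdot)$ is non-decreasing and $u_{k+1}=g(a_k,u_k)\in\mathbb R$, then $u_k$ is tame.*

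*(b) If $S$ is definable, then $a_k$ is eventually in $S$ or eventually outside $S$.*

*(c) Let $S_k=\{s\in\mathbb R:(a_k,s)\in S\}$ with $S$ definable. There are tame sequences $\gamma^1_k<\dots<\gamma^r_k$, $r\ge0$, that are eventually the boundary points of $S_k$. Each of the $r+1$ complementary intervals is eventually inside $S_k$ or eventually outside it.*

*(d) Real tame sequences are eventually monotone. If $a_k$ is bounded, then $\sum|\Delta a_k|<+\infty$, $\Delta a_k=o(1/k)$, and $\Delta^ja_k=O(k^{-j})$ for every $j$.*

**Proof:** Part (a) follows from the definition, because triangular orbits can be concatenated and $w_{k+1}$ is a definable function of $w_k$.

For (b), it suffices to treat a triangular orbit $w_k=(w'_k,u_k)\in\mathbb R^{d-1}\times\mathbb R$. We use induction on $d$, the case $d=0$ being trivial. By (D2) and the induction hypothesis, the fiber of $S$ over $w'_k$ eventually has a constant number of boundary points. Which of these points, and which of the complementary intervals, belong to the fiber is also eventually constant.

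Each boundary point $\gamma_k$ is a definable function of $w'_k$. It remains to show that $u_k-\gamma_k$ eventually has constant sign in $\{-,0,+\}$. By induction, this is true of $g_d(w'_k,\gamma_k)-\gamma_{k+1}$. If the latter sign is positive, then $u_k\ge\gamma_k$ implies $u_{k+1}>\gamma_{k+1}$. The negative case is symmetric. If the sign is zero, each of the inequalities $u_k\ge\gamma_k$ and $u_k\le\gamma_k$ persists once it holds. This proves (b), and (c) follows from (b) and (D2).

For (d), let $a_k$ be real. Applying (b) to $\Delta a_k$ gives monotonicity. If $a_k$ is bounded, then $|\Delta a_k|$ is summable and tame, hence eventually non-increasing. Therefore

$$(k/2)|\Delta a_k|\le|a_k-a_{\lfloor k/2\rfloor}|.$$

This gives $\Delta a_k=o(1/k)$. It also shows that $a_k=O(k^{-j})$ implies $\Delta a_k=O(k^{-j-1})$, and the last assertion follows by induction. ◁

The next lemma shows that small errors in a scalar recursion do little harm, although they may oscillate.

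**Lemma 2:** *Let $a_k$ be tame and $g$ definable, with $g_k=g(a_k,\cdot)$ non-decreasing and $C^1$ on $\mathbb R$. Let $N\ge0$ be an integer. If $u_{k+1}=g_k(u_k)+O(k^{-N-4})$, then $u_k=\gamma_k+O(k^{-N})$ for some tame $\gamma_k$.*

**Proof:** Replace $u_k$ by $k^Nu_k$ and $g_k(s)$ by $(k+1)^Ng_k(k^{-N}s)$. We may then assume that $N=0$ and $|u_{k+1}-g_k(u_k)|\le k^{-3}$. Suppose, for a contradiction, that $u_k-\gamma_k$ is unbounded for every tame $\gamma_k$.

We claim that, for every tame $\gamma_k$, either eventually $u_k>\gamma_k+1$ or eventually $u_k<\gamma_k-1$. After translating by $\gamma_k$ and possibly reflecting, we may assume that $\gamma_k=0$ and $\limsup u_k=+\infty$. Suppose that $u_k\le1$ infinitely often.

Then $u_k$ crosses every tame sequence $\eta_k\in[2,3]$ infinitely often in both directions. At an upward crossing, monotonicity gives $g_k(\eta_k)\ge\eta_{k+1}-k^{-3}$. At a downward crossing, it gives $g_k(\eta_k)\le\eta_{k+1}+k^{-3}$. By Lemma 1(b), both inequalities hold for all large $k$:

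$$|g_k(\eta_k)-\eta_{k+1}|\le k^{-3}. \tag{5.1}$$

Apply Lemma 1(c) to $S_k=\{s:|g_k(s)-s|\le k^{-3}\}$. Choose $c\in(2,3)$ that is not the limit of a boundary sequence. Taking $\eta_k=c$ in (5.1) gives $c\in S_k$, so eventually $c+1/k\in S_k$ as well. Taking $\eta_k=c+1/k$ now gives $1/(k(k+1))\le2k^{-3}$, which is false for large $k$. The claim follows.

Next apply Lemma 1(c) to $\{s:g_k'(s)\ge1\}$. By the claim, $[u_k-1,u_k+1]$ eventually lies in the same complementary interval. Put $r_k=\sum_{j\ge k}j^{-3}$ and take $k_0$ large. There are two cases.

If $g_k'<1$ on these intervals, the solution of $\gamma_{k+1}=g_k(\gamma_k)$ with $\gamma_{k_0}=u_{k_0}$ satisfies $|\gamma_k-u_k|\le r_{k_0}-r_k\le1$, by induction.

If $g_k'\ge1$ on them, the intervals $I_k=[u_k-r_k,u_k+r_k]$ satisfy $g_k(I_k)\supseteq I_{k+1}$. By compactness, some solution of $\gamma_{k+1}=g_k(\gamma_k)$ lies in $I_k$ for all $k\ge k_0$.

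In both cases $\gamma_k$ is tame and $u_k-\gamma_k$ is bounded, a contradiction. ◁

We also need a standard estimate.

**Lemma 3:** *Let $B$ be hyperbolic. There exist $\rho\in(0,1)$ and $C>0$ such that*

$$\sum_{j=\alpha}^{\beta}\theta_j|d_j|\le C\Big(\theta_\alpha|d_\alpha|+\theta_\beta|d_\beta|+\sum_{j=\alpha}^{\beta-1}\theta_j|d_{j+1}-Bd_j|\Big)$$

*for all vectors $d_\alpha,\dots,d_\beta$ and all positive weights with $\rho\le\theta_{j+1}/\theta_j\le1/\rho$.*

**Proof:** Split $B$ into stable and unstable parts, and choose $\rho$ and an equivalent norm with $\|B_s\|,\|B_u^{-1}\|\le\rho^2$. For $r_j=d_{j+1}-Bd_j$ we have

$$\theta_{j+1}|d^s_{j+1}|\le\rho\theta_j|d^s_j|+\rho^{-1}\theta_j|r^s_j|,\qquad \theta_j|d^u_j|\le\rho\theta_{j+1}|d^u_{j+1}|+\theta_j|r^u_j|.$$

Summing over $j$ gives the result. ◁

A sequence $x_k$ in a Banach space $X$ is *almost tame* if, for every $N$,

$$x_k=\Theta(a_k)+O(k^{-N}) \tag{5.2}$$

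for some tame sequence $a_k\to0$ in some $\mathbb R^d$ and some $X$-valued map $\Theta$ analytic near $0$. All of $d$, $a_k$ and $\Theta$ may depend on $N$. Tuples of almost tame sequences are almost tame. Taking $N=2$ and using Lemma 1(d), we see that an almost tame sequence converges and satisfies

$$\sum|\Delta x_k|<+\infty,\qquad \Delta x_k=o(1/k). \tag{5.3}$$

**Proposition 1:** *Let $x_k\to x^*$ be almost tame. Let $y_k$ be a precompact sequence in a Banach space, with limit set $\Omega$, satisfying $y_{k+1}=G(x_k,y_k)$. If $G$ is analytic near $\{x^*\}\times\Omega$ and (H1)–(H3) hold for $P=G(x^*,\cdot)$, then $y_k$ is almost tame.*

**Proof:** By (H1) and compactness, $\Delta y_k\to0$. Hence $\Omega$ is connected, and by (H3) it is a point or an arc.

*Local coordinates.* Let $e\in\Omega$ be a point at which $DP(e)$ is not hyperbolic. Move $(x^*,e)$ to the origin. By (H2), we can write $y=(u,v)\in\mathbb R\times Y'$ and $G=(g,h)$ so that, at the origin,

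$$g_u=1,\qquad g_v=0,\qquad h_u=0,\qquad h_v=B,$$

with $B$ hyperbolic. The equation $h(x,u,v)=v$ has a locally unique analytic solution $v=V(x,u)$. Define

$$\Phi(x,u)=g(x,u,V(x,u))-u,\qquad p_k=\Delta u_k,\qquad q_k=\Delta v_k.$$

Use (5.2) with $N=2$ and put $\Phi_k(u)=\Phi(\Theta(a_k),u)$. Since $\Phi_u(0,0)=0$, there is $\delta>0$ such that, for $|u|\le\delta$ and large $k$, the quantity $\Phi_k(u)$ is a definable function of $(a_k,u)$ and $|\Phi_k'(u)|\le1/2$.

For every $\varepsilon>0$ there is an open ball $U_\varepsilon$ about the origin such that

$$|p_k-\Phi_k(u_k)|\le\varepsilon|q_k|+Ck^{-2}, \tag{5.4}$$

$$|p_{k+1}-p_k|+|q_{k+1}-Bq_k|\le\varepsilon(|p_k|+|q_k|)+C|\Delta x_k| \tag{5.5}$$

whenever $k$ is large and $(x_k,y_k),(x_{k+1},y_{k+1})\in U_\varepsilon$. Here and below, $C$ denotes constants independent of $\varepsilon$ and $k$. Indeed, invertibility of $B-I$ gives $|v_k-V(x_k,u_k)|\le C|q_k|$, and (5.4) follows because $g_v(0)=0$. Estimate (5.5) is the mean value inequality for $G$.

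*Step 1: $y_k$ converges.* Suppose that $\Omega$ is an arc, and let $e$ be an interior point. It is a non-isolated fixed point, so $DP(e)$ is not hyperbolic. Fix a small $\varepsilon\le1/2$.

Points of $\Omega$ near $e$ satisfy $v=V(0,u)$. Thus $u$ is a coordinate on a short subarc $\Gamma$, on which $|u|<\delta$ and $\{0\}\times\Gamma\subset U_\varepsilon$. Apply Lemma 1(c) to $\{|u|\le\delta:\Phi_k(u)\ge0\}$. Choose a non-degenerate compact interval $I\subset u(\Gamma)$ that avoids the limits of the boundary sequences. After replacing $u$ by $-u$ if necessary, $\Phi_k\ge0$ on $I$ for all large $k$.

Take $e',e''\in\Gamma$ with $u(e')<u(e'')$ in the interior of $I$. A point of $\Omega$ nearest to $y_k$ moves along the arc with steps tending to zero, and accumulates at both ends. It therefore runs from $e''$ to $e'$ infinitely often. This gives time intervals $[\alpha,\beta]$, with $\alpha\to\infty$, on which $(x_k,y_k)\in U_\varepsilon$ and $u_k\in I$, and for which

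$$u_\beta-u_\alpha\to u(e')-u(e'')<0. \tag{5.6}$$

Let sums run over $\alpha\le k<\beta$. Lemma 3 with unit weights, (5.3) and (5.5) give

$$\sum|q_k|\le C\varepsilon\sum(|p_k|+|q_k|)+o(1).$$

For $C\varepsilon\le1/2$, this yields $\sum|q_k|\le\sum|p_k|+o(1)$. Since $\Phi_k(u_k)\ge0$, (5.4) shows that the negative parts of $p_k$ satisfy $\sum p_k^-\le\frac12\sum|p_k|+o(1)$. Hence

$$u_\beta-u_\alpha=\sum|p_k|-2\sum p_k^-\ge-o(1),$$

contradicting (5.6).

From now on, $e=0$ is the limit of $y_k$. If $DP(e)$ is hyperbolic, we adjoin a dummy coordinate $u_k=0$ with $g=u$. In all cases, (5.4) and (5.5) then hold eventually for each $\varepsilon>0$.

*Step 2: $\Delta y_k=O(k^{-1/2})$.* Let $\theta_j=\rho^{|j-k|}$ and $E=\sum\theta_j(|p_j|+|q_j|)$, where sums now run over $k/2\le j\le2k$. Lemma 3, (5.3) and (5.5) give $\sum\theta_j|q_j|\le C\varepsilon E+C/k$. Writing $p_j-p_k$ as a sum of increments gives

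$$\sum\theta_j|p_j|\le C|p_k|+C\sum\theta_j|p_{j+1}-p_j|\le C|p_k|+C\varepsilon E+C/k.$$

For small $\varepsilon$, it follows that

$$|q_k|\le E\le C(|p_k|+1/k). \tag{5.7}$$

Inserting (5.7) in (5.4) and decreasing $\varepsilon$, we obtain for large $k$

$$|p_k-\Phi_k(u_k)|\le\tfrac12|\Phi_k(u_k)|+1/k. \tag{5.8}$$

Let $\gamma_k$ be a boundary sequence of $S_k=\{|u|\le\delta:\Phi_k(u)>k^{-1/2}\}$. We show that $u_k-\gamma_k$ is eventually positive or eventually negative. This is clear if $\lim\gamma_k\ne0$. Otherwise $\Phi_k(\gamma_k)=k^{-1/2}$. If $u_k\ge\gamma_k$, then (5.8) and $|\Phi_k'|\le1/2$ give

$$u_{k+1}-\gamma_{k+1}\ge\tfrac14(u_k-\gamma_k)+\tfrac12k^{-1/2}-k^{-1}-\Delta\gamma_k>0,$$

because $\Delta\gamma_k=o(1/k)$. This proves the assertion.

Consequently, $u_k$ is eventually inside $S_k$ or eventually outside it. In the first case $p_k\ge\frac12k^{-1/2}-k^{-1}$, which contradicts convergence. Thus $\Phi_k(u_k)\le k^{-1/2}$ eventually. By symmetry $\Phi_k(u_k)\ge-k^{-1/2}$ eventually, and (5.7), (5.8) complete the step.

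*Step 3: elimination of $v_k$.* Fix $N\ge1$ and put $M=4(N+4)$. Choose a new representation $x_k=\Theta(a_k)+O(k^{-M})$. Write $g(a,u,v)$ for $g(\Theta(a),u,v)$, and likewise for $h$.

For a parameter $\nu=(\eta,c_0,\dots,c_{M-1},u)$, with $\eta,u\in\mathbb R$ and $c_i\in\mathbb R^d$, define

$$A(\tau)=\sum_{i<M}\frac{c_i}{i!}\prod_{l=0}^{i-1}(\tau-l\eta).$$

For a $Y'$-valued polynomial $\psi(\tau,w)$ of degree less than $M$ in two real variables, define

$$R(\tau,w)=\psi\big(\tau+\eta,\;g(A(\tau),u+w,\psi(\tau,w))-u\big)-h\big(A(\tau),u+w,\psi(\tau,w)\big).$$

This measures the failure of the graph of $\psi$ to be invariant. Let $\mathcal R(\nu,\psi)$ be the Taylor polynomial of $R$ of degree less than $M$ at $(\tau,w)=0$. It is analytic in $(\nu,\psi)$ when $\nu$ and $\psi(0,0)$ are small.

Take $\nu=0$ and $\psi=\psi_0(w)=\sum_{2\le i<M}\zeta_iw^i$. Then $R=O(w^2)$, and the coefficient of $w^i$ in $R$ is $(I-B)\zeta_i$ plus terms depending only on $\zeta_2,\dots,\zeta_{i-1}$. So we can choose $\psi_0$ with $\mathcal R(0,\psi_0)=0$.

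The derivative $D_\psi\mathcal R(0,\psi_0)$ sends a homogeneous polynomial $\chi$ to $(I-B)\chi$ plus terms of higher degree. It is therefore invertible. The implicit function theorem gives an analytic family $\psi_\nu$ with $\mathcal R(\nu,\psi_\nu)=0$. For this family, uniformly for small $\nu,\tau,w$,

$$|R(\tau,w)|\le C(|\tau|+|w|)^M. \tag{5.9}$$

Now take $\nu=(b_k,u_k)$, where

$$b_k=\big(k^{-1/2},\,(k^{i/2}\Delta^ia_k)_{0\le i<M}\big).$$

By Lemma 1, $b_k$ is tame and tends to zero. For $|j|\le J=\lfloor k^{1/4}\rfloor$, put

$$\tau_j=jk^{-1/2},\qquad w_j=u_{k+j}-u_k,\qquad d_j=v_{k+j}-\psi_\nu(\tau_j,w_j).$$

Step 2 gives $|\tau_j|+|w_j|=O(k^{-1/4})$. Moreover, $A(\tau_j)=\sum_{i<M}\binom ji\Delta^ia_k$. As a function of $j$, the error $a_{k+j}-A(\tau_j)$ has vanishing differences of order less than $M$ at $j=0$, and its $M$-th difference is $O(k^{-M})$. Hence this error is $O(J^Mk^{-M})$.

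It follows that $d_{j+1}=H_j(v_{k+j})+O(k^{-M/4})$, where

$$H_j(v)=h(A(\tau_j),u_{k+j},v)-\psi_\nu\big(\tau_{j+1},\,g(A(\tau_j),u_{k+j},v)-u_k\big).$$

By (5.9), $H_j(\psi_\nu(\tau_j,w_j))=-R(\tau_j,w_j)=O(k^{-M/4})$. On the segment joining $\psi_\nu(\tau_j,w_j)$ to $v_{k+j}$, we have $DH_j\to B$ as $k\to\infty$, uniformly in $j$. Therefore

$$|d_{j+1}-Bd_j|\le o(1)|d_j|+O(k^{-M/4}).$$

Lemma 3 with $\theta_j=\rho^{|j|}$ gives $d_0=O(\rho^J+k^{-M/4})$. With the analytic map $\Psi(\nu)=\psi_\nu(0,0)$, this reads

$$v_k=\Psi(b_k,u_k)+O(k^{-N-4}). \tag{5.10}$$

*Step 4: the scalar recursion.* By (5.10),

$$u_{k+1}=F(b_k,u_k)+O(k^{-N-4}),\qquad F(\nu)=g(c_0,u,\Psi(\nu)).$$

The function $F$ is analytic in finitely many variables, and $F_u(0)=1$. Restrict it to a small box on which $F_u>0$, and continue it affinely in $u$ so that it remains $C^1$ in $u$. Lemma 2 gives a tame sequence $\gamma_k$ with $u_k=\gamma_k+O(k^{-N})$. Then $(b_k,\gamma_k)\to0$ and

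$$y_k=\big(\gamma_k,\Psi(b_k,\gamma_k)\big)+O(k^{-N}).$$

Since $N$ was arbitrary, $y_k$ is almost tame. ◁

**Proof of Theorem 3:** Apply Proposition 1 to the first stage with a constant input, and then to each later stage in turn. The whole sequence is almost tame, and (5.3) gives the conclusion. ◁

We next verify admissibility for the three types of stage. For type (J), this is a finite-dimensional counterpart of the theorem of Chen and Poláčik [5].

**Lemma 4:** *Let $P$ be the period map of a $T$-periodic system on $\mathbb R^d$ that is analytic in the state and of type (S), (J) or (C). Let $y_k$ be a bounded sequence whose limit set $\Omega$ lies in the domain of $P$. If $y_{k+1}-P(y_k)\to0$, then (H1)–(H3) hold.*

**Proof:** By compactness, $P$ maps $\Omega$ homeomorphically onto itself. For type (C), $P$ is a strict contraction by Coppel's inequality (see the proof of Theorem 2 in [12]). Hence $\Omega$ is a single fixed point, at which $\|DP\|<1$. Type (S) is the case $d=1$ of type (J), which we now treat.

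We use the following property, with interiors taken relative to $\Omega$:

**(T)** No non-empty closed proper subset $A\subset\Omega$ is mapped into its interior by $P$ or by $P^{-1}$.

To see this, let $\hat y_k\in\Omega$ be nearest to $y_k$. Then $\hat y_{k+1}-P(\hat y_k)\to0$. If $P(A)\subset\operatorname{int}A$, the sequence $\hat y_k$ enters $A$ at arbitrarily late times and eventually cannot leave it, so $A=\Omega$. For $P^{-1}$, apply this to $\Omega\setminus\operatorname{int}A$.

Change the signs of coordinates so that the entries adjacent to the diagonal are positive. For $z\ne0$, let $\sigma^-(z)$ be the number of sign changes after deleting zero entries. Let $\sigma^+(z)$ be the largest number obtainable by assigning signs to the zero entries. These functions are lower and upper semicontinuous, respectively. They satisfy $\sigma^-\le\sigma^+$, strictly if $z_1=0$.

The difference $z(t)$ of two distinct solutions satisfies a linear system of type (J), whose transition matrices are totally positive. This has two standard consequences [13, 18]:

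* $\sigma^+(z(t))\le\sigma^-(z(t'))$ for $t>t'$. In particular, $z_1(t)$ has finitely many zeros.
* At a fixed point $e$, the eigenvalues of $DP(e)$ satisfy $\lambda_1>\dots>\lambda_d>0$. A non-zero combination of the eigenvectors numbered $j,\dots,l$ has $j-1\le\sigma^-\le\sigma^+\le l-1$.

Thus (H2) holds at every fixed point.

Every orbit in $\Omega$ converges to a fixed point in each time direction, by Smith's argument [20]. Indeed, for a non-periodic solution, $y_1(t+T)-y_1(t)$ has finitely many zeros. So $y_1(t+kT)$ converges for every $t$ as $k\to+\infty$. Any two accumulation points of $y(kT)$ then generate solutions with the same first component, and must coincide. The same applies as $k\to-\infty$.

Let $e\in\Omega$ be fixed, and let $i=i(e)$ be the number of eigenvalues greater than one. The cones

$$K=\{z\neq0:\sigma^-(z)<i\},\qquad K'=\{z\ne0:\sigma^+(z)>i\}$$

are closed in $\mathbb R^d\setminus\{0\}$. If $y-y'\in K$, then $Py-Py'\in\operatorname{int}K$.

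Let $W(z)$ be the largest modulus of the coordinates of $z$ along the first $i$ eigenvectors. It is positive on $K$, so $W(z)\ge c|z|$ there for some $c>0$. Since $\lambda_i>1$ when $K$ is non-empty,

$$W(Py-Py')>W(y-y')\quad\text{if } y-y'\in K \text{ and } y,y' \text{ are near } e. \tag{5.11}$$

The same statements hold for $K'$ and $P^{-1}$, using the eigenvectors $i+2,\dots,d$, whose eigenvalues are less than one.

For small $\delta>0$, the map $P$ sends the closed set $\{y\in\Omega:y-e\in K,\ W(y-e)\ge\delta\}$ into its interior. This follows from (5.11) near $e$ and from compactness away from $e$. The set omits $e$, so it is empty by (T). Arguing likewise with $K'$, we obtain

$$\sigma^-(y-e)=\sigma^+(y-e)=i(e)\qquad\text{for all }y\in\Omega\setminus\{e\}. \tag{5.12}$$

In particular, $i(e)$ has the same value $i$ at all fixed points in $\Omega$.

Take distinct $y,y'\in\Omega$. Suppose that $P^ky-P^ky'\in K$ for some $k\in\mathbb Z$, and hence for all later $k$. Distinct forward limits would contradict (5.12), and equal forward limits would contradict (5.11). So the difference never lies in $K$. By the backward argument, it never lies in $K'$.

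The difference of the corresponding solutions therefore has $\sigma^-=\sigma^+=i$ at all times, and its first component never vanishes. Hence the first coordinate is injective on $\Omega$, which gives (H3), and $P$ preserves the order that it defines.

Finally, if $Py>y$ in this order, the set $\{y'\in\Omega:y'\ge y\}$ is mapped into its interior and omits $P^{-1}y$. This contradicts (T). The case $Py<y$ is symmetric, so (H1) holds. ◁

**Proof of Theorem 1:** The samples $x(kT)$ satisfy (2.4), where the $G_i$ are the components of the period map. Since the solution is bounded, this map is defined and analytic near the closure of the samples.

If the first $i-1$ components of the samples converge, their limit generates a $T$-periodic solution $x^*(t)$ of the first $i-1$ stages. Then $P$ is the period map of $\dot y=f_i(t,x^*(t),y)$, and Lemma 4 applies. Every stage is thus admissible.

By Theorem 3, the samples converge to a fixed point of the period map, with summable increments of size $o(1/k)$. Gronwall's inequality on $[kT,(k+1)T]$ gives convergence of the solution and (2.3). ◁

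**Proof of Theorem 2:** If (b) holds, order the strongly connected components so that all edges between them point forward. The system becomes a cascade with stages of type (S) or (J), and Theorem 1 gives (a).

Suppose that (b) fails. Replace each $*$ by a sign in such a way that (b) still fails. We first find a piecewise constant matrix $A(t)$, obeying the pattern with non-strict inequalities, whose monodromy matrix has an eigenvalue outside $[0,+\infty)$.

Suppose that there is a simple directed cycle of length $l\ge3$, or one of length $l=2$ with opposite signs. Its signed adjacency matrix has a non-real eigenvalue, which is an $l$-th root of $1$ or of $-1$. A small positive multiple of this matrix serves as $A$.

Otherwise, every component is a tree whose edges come in pairs of equal sign. Since (b) fails, some vertex $0$ has three neighbors $1,2,3$ in its component. After changing signs of coordinates, these six edges are positive. Let $E_{ij}$ be the matrix units. The matrix

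$$M_{ij}=\lim_{s\to+\infty}\exp\big(s(E_{ij}-E_{jj})\big)$$

sends the basis vector $e_j$ to $e_i$ and fixes the others. The product $M_{20}M_{03}M_{10}M_{02}M_{30}M_{01}$ exchanges $e_1$ and $e_2$, so it has eigenvalue $-1$. Taking $s$ large but finite gives the required $A(t)$.

The monodromy matrix depends continuously on $A\in L^1(0,T)$. Replace $A$ by a Fejér mean of high order and add a small positive multiple of the matrix of signs. Then $A$ is analytic, has pattern $\Sigma$, and still has a multiplier outside $[0,+\infty)$.

The multipliers of $sA$, $0\le s\le1$, can be chosen continuous in $s$. They never vanish and equal $1$ at $s=0$. So for some $s>0$, one multiplier $\lambda$ has an argument that is an irrational multiple of $\pi$. The system with matrix $sA(t)-T^{-1}\ln|\lambda|\,I$ has pattern $\Sigma$, and it has a bounded solution whose samples $x(kT)$ are dense in an ellipse. This proves the last assertion and shows that (a) fails. ◁

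**Proof of Corollary 1:** Theorem 1 applies for every $T>0$. Let $x^*$ be the $1$-periodic limit. For each $T$, the function $x^*(t+T)-x^*(t)$ is periodic and tends to zero by (2.3). Hence $x^*$ is constant. ◁

**Proof of Theorem 4:** (i) Take a short segment transversal to $\omega(z_0)$, with coordinate $s$ vanishing on that orbit. The return time and the return map $G_0$ are analytic near $0$, and $G_0'(0)>0$. The successive crossings $s_k$ tend to $0$.

Sampling the whole solution at the crossing times gives an analytic recursion (2.4), whose first stage $G_0$ is admissible. For each later stage, the limiting map $P$ is its time-$T$ map along a $T$-periodic solution of the earlier stages. Lemma 4 gives admissibility. By Theorem 3, the samples converge to a point of a $T$-periodic orbit. The return times are bounded, so this orbit is the entire limit set.

(ii) Let the equilibrium be $z=0$. If $Df_0(0)$ has no non-zero imaginary eigenvalue, the time-one map of the planar system satisfies (H2) at $0$. Lemma 4 and Theorem 3 show that the solution converges to a periodic solution with $z\equiv0$.

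If the eigenvalues are $\pm\mathrm i\beta$ with $\beta>0$, put the linear part in rotation form and pass to polar coordinates. The resulting vector field is analytic near the circle $r=0$, which is a periodic orbit approached by the solution. The argument for (i) shows that the limit set is a periodic orbit with $z\equiv0$.

In both cases, Corollary 1 applied to $\dot x_i=f_i(0,x_1,\dots,x_i)$ shows that this periodic solution is constant. ◁

**Proof of Theorem 5:** We use three known facts about the scalar Dirichlet problem for $\partial_tw=d\,\partial_s^2w+\phi(t,s,w)$, with $\phi$ smooth and $T$-periodic, and its period map $P$:

* If the equation is dissipative, every chain recurrent point of $P$ is fixed [5].
* At a fixed point, $DP$ is compact, and its non-zero eigenvalues are positive and algebraically simple [4, 6].
* The number of zeros of the difference of two distinct solutions is finite at positive times and non-increasing. It drops whenever there is a multiple zero in $[0,1]$ [1].

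Take $Y_i=H^1_0(0,1)$. The nonlinearities are analytic maps into $L^2(0,1)$. By standard semilinear theory [10, Chapter 3], the samples $w(kT,\cdot)$ are precompact in $H^1_0$ and in $C^1$, and the period map is analytic near their closure.

Suppose that the first $i-1$ components of the samples converge. Their limit generates a smooth periodic solution $w^*$. Then $P$ is the period map of the scalar problem with $\phi(t,s,w)=f_i(t,s,w^*(t,s),w)$.

The nearest points $\hat y_k\in\Omega$ satisfy $\hat y_{k+1}-P(\hat y_k)\to0$, so every point of $\Omega$ is chain recurrent within $\Omega$. Solutions through $\Omega$ are uniformly bounded. We may therefore modify $\phi$ for large $|w|$ to make the equation dissipative without affecting them. The first fact gives (H1), and the second gives (H2).

The difference of two distinct $T$-periodic solutions has a constant number of zeros. By the third fact, $w\mapsto\partial_sw(0)$ is injective on $\Omega$. It is continuous there because $\Omega$ is compact in $C^1$, so (H3) holds.

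Theorem 3 and continuous dependence on initial data give convergence. In the time-invariant case, the argument for Corollary 1 shows that the limit is an equilibrium. ◁

## 6. Conclusions and Future Work

For analytic systems, entrainment survives series connection of scalar, strictly sign-symmetric tridiagonal, and on-average contractive components. Among conditions on the off-diagonal sign pattern alone, Theorem 2 cannot be improved. Examples 1 and 3 show that smoothness is not enough, and that two neutral directions in one stage can destroy convergence in the next.

Our convergence results assume boundedness and allow no feedback between stages. It remains to determine which planar equilibria with nilpotent linear part preserve convergence downstream, and whether the strict inequality in (J) can be relaxed inside a cascade.
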